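\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rftl}{\R^{\mathrm{ftl}}}
\newcommand{\Rah}{\R^{\mathrm{ah}}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hF}{\widehat F}
\newcommand{\hA}{\widehat A}

\title{Following the Leader among Arbitrarily Many Experts,\\ at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finitely many experts, the FlipFlop algorithm of De Rooij, Van Erven, Gr\"unwald and Koolen comes within a factor $5.64$ of both the regret of Follow-the-Leader (FTL) and a first-order worst-case bound. Its authors asked for a similar theorem for an arbitrary set of experts with a prior.

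We prove such a theorem, and reduce the factor on the FTL regret to $1+\eps$. Against every distribution $Q$ on the experts, our algorithm has regret with leading term $\sqrt{2W}\,\big(\sqrt{D+\ln(1/\eps)}+\sqrt{\ln(1/\eps)}\big)$. Here $D$ is the KL divergence of $Q$ from the prior, and $W\le L(T-L)/T$ if losses lie in $[0,1]$ and $Q$ has cumulative loss $L$. No logarithm of $T$ appears. The algorithm needs neither the horizon nor the range of the losses, and FTL may be replaced by any other strategy.

For $K$ experts we also determine the smallest worst-case regret compatible with the factor $1+\eps$. Our upper and lower bounds agree, including the leading constant, whenever $K/\eps\to\infty$.
\end{abstract}

\section{Introduction}

This paper is about sequential prediction in the Hedge setting of \citet{FS97}. On easy data it is hard to beat Follow-the-Leader (FTL), while on adversarial data FTL has linear regret. \citet{dR14} showed that a single algorithm can do well in both cases, up to constant factors, if there are finitely many experts and the prior is uniform. We remove these two restrictions and make the constants asymptotically optimal. We start with the setting and the results, and then compare them with earlier work.

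\subsection{Overview}

The experts $k$ form a measurable space with a prior distribution $\pi$. In round $t$ the learner picks a distribution $w_t$ on the experts. She then observes a bounded measurable loss function $k\mapsto\ell_{t,k}$ and suffers $h_t=w_t\cdot\ell_t$, where the dot denotes expectation. We write $H_T=\sum_{t\le T}h_t$, $L_{T,k}=\sum_{t\le T}\ell_{t,k}$ and $L_T^*=\inf_kL_{T,k}$. The regret, and the regret against a distribution $Q$, are
\[
\R_T=H_T-L_T^*,\qquad \R_T(Q)=H_T-Q\cdot L_T .
\]
FTL puts all its weight on minimisers of $L_{t-1,k}$. With finitely many experts it divides the weight equally between them.

For $K$ experts with losses in $[0,1]$, the main theorem of \citet{dR14} states that FlipFlop, with parameters $\varphi>1$ and $\alpha>0$, satisfies
\begin{equation}\label{eq:ff}
\begin{aligned}
\R_T&\le\Big(1+\alpha\big(\tfrac{\varphi}{\varphi-1}+2\big)\Big)\Rftl_T+O(1),\\
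\R_T&\le c_1\sqrt{\frac{L_T^*(T-L_T^*)}{T}\ln K}+c_1\big(c_1+\tfrac23\big)\ln K+O(\sqrt{\ln K}),
\end{aligned}
\end{equation}
where $c_1=\frac{\varphi}{\varphi-1}+\frac\varphi\alpha+2$. Balancing the two leading factors makes both $5.64$. Lowering the first to $1+\eps$ forces $c_1\ge7/\eps$. In their concluding section the authors ask whether $L_T^*$ and $\ln K$ can be replaced by the loss of any comparator and its complexity under a prior, first for countable and then for arbitrary sets of experts.

Our main result, Theorem~\ref{thm:main}, does this. Let $\eps\in(0,1]$ and $b=\ln(1+32/\eps)$. For losses in $[0,1]$ our algorithm guarantees, for all $T$ and all $Q$ at once,
\begin{equation}\label{eq:intro}
\begin{aligned}
\R_T&\le(1+\eps)\Rftl_T,\\
\R_T(Q)&\le\Big(\sqrt{2(D+b)}+\sqrt{2b}+3\Big)\sqrt{\frac{(Q\cdot L_T)(T-Q\cdot L_T)}{T}}+O(D+b),
\end{aligned}
\end{equation}
where $D=\KL(Q\|\pi)$. For fixed $\eps$ and large $K$, the pair of factors $(5.64,5.64)$ thus becomes $(1+\eps,\sqrt2+o(1))$. The theorem also covers losses of unknown range.

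Both square roots in the coefficient in \eqref{eq:intro} are necessary. Theorem~\ref{thm:price} shows that with $K$ experts, the best worst-case regret compatible with the factor $1+\eps$ is, for long horizons,
\[
(1+o(1))\Big(1-\frac1K\Big)\sqrt{\frac T2}\,\Big(\sqrt{\ln(K/\eps)}+\sqrt{\ln(1/\eps)}\Big)\qquad\text{as }K/\eps\to\infty .
\]

FlipFlop balances the regret of FTL against a single worst-case bound, so each of its regimes pays for a multiple of the other. With a prior there is a different bound for every $Q$, and no single balance suits them all. We therefore build a hedging strategy whose loss never exceeds that of FTL by much. Such a strategy can be switched on early, at a threshold that does not involve $D$.

\subsection{Related Work}

The closest improvement of \eqref{eq:ff} is the SMART algorithm of \citet{BBY24}. Given the horizon and a worst-case bound $g(T)$, its regret is at most $\frac e{e-1}\min\{\Rftl_T,g(T)\}+1$. The same authors show that for two experts no factor below $1.43$ is possible. Their small-loss variant has regret $2\min\{\Rftl_T,10\sqrt{2L_T^*\ln K}\}+O(\ln L_T^*\ln K)$. \citet{M26} obtains $2\Rftl_T$ without an additive term, together with small-loss bounds, on $\ell_p$ balls. \citet{KEG14} compete with a range of learning rates, up to polylogarithmic factors.

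A second line of work asks for small additive regret against a fixed baseline \citep{EKMW08,KP11}. \citet{K13} determines this trade-off for two experts. With FTL as the baseline, \citet{SNL14} obtain regret $\Rftl_T+O(1)$, at a worst-case cost of order $\sqrt{T\ln T}$.

Bounds for general priors, without a comparison to the FTL regret, appear in \citet{HP05}, \citet{CFH09} and \citet{CV10}. \citet{N21} obtain $O(\sqrt{T(1+D)})$. The data-dependent bounds of \citet{LS15} and \citet{KE15} carry an iterated logarithm that can grow with $T$, and so does their extension to an unknown loss range \citep{MKE19}.

We use several known tools. Our potential is a Bernstein-type modification of the potential of \citet{H23} and \citet{ZCP22}, and we follow them in using chord slopes as weights. \citet{Z24} give a different variance-adaptive, scale-free modification for unconstrained linear losses. The step from a potential to a regret bound is the duality of \citet{MO14}. We choose a forecast by the intermediate value theorem, as in defensive forecasting \citep{VTS05}, and handle an unknown range by the clipping of \citet{C19}. Alternating regimes come from FlipFlop, and restarts triggered by the observed FTL regret from SMART. The lower bounds start from the averaging argument of \citet{C66}, as does that of \citet{BBY24}.

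\subsection{Outline}

Section~\ref{sec:tether} develops the hedging strategy, Tether. Section~\ref{sec:ft} builds FlipTether from it and proves the main theorem. Section~\ref{sec:inv} shows that the algorithm does not depend on the units of the losses. Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:disc} concludes.

\section{Tether}\label{sec:tether}

Tether takes advice from a \emph{guide}. This is any strategy that announces a distribution $w_t^\g$ before round $t$; we write $h_t^\g$ and $H_t^\g$ for its loss and cumulative loss. The reader may think of FTL.

Throughout this section the losses have the form
\[
\ell_{t,k}=s_t\lambda_{t,k},\qquad \lambda_{t,k}\in[0,1],\qquad 0\le s_t\le r_t .
\]
The bounds $0<r_1\le r_2\le\cdots$ are announced before each round, whereas $s_t$ and $\lambda_t$ are revealed after it. Section~\ref{sec:ft} removes this assumption.

\subsection{The Potential}

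Fix a parameter $\beta\in(0,1]$. For $r>0$, $V\ge0$ and $x\in\mathbb R$, let $x^+=\max\{x,0\}$ and
\begin{align*}
F_r(V,x)&=\beta\sqrt{\frac2\pi}\int_0^\infty\left(\cosh\Big(\frac{u\,x^+}{1+ru/6}\Big)e^{-u^2V/2}-1\right)\frac{du}{u^2},\\
\hF_r(V,x)&=\inf_{v\ge0}\big\{v+F_r(V,x-v)\big\}.
\end{align*}
(In normalising constants, $\pi$ is the number.) Thus $\hF_r$ is $F_r$ with its slope capped at one. Appendix~\ref{app:pot} proves the following properties.

\begin{lemma}[Properties of the Potential]\label{lem:pot}\leavevmode
\begin{enumerate}
\item $F_r$ and $\hF_r$ are continuous and jointly convex in $(V,x)$, nondecreasing in $x$, nonincreasing in $r$, and equal to $-\beta\sqrt V$ for $x\le0$. Moreover, $\hF_r$ is $1$-Lipschitz in $x$.
\item If a random variable $X$ has mean zero, variance $v$ and $|X|\le r$, then $\E F_r(V+v,x+X)\le F_r(V,x)$. The same holds for $\hF_r$.
\item Define the increasing concave function
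\[
\Xi_{r,V}(d)=\big(1+\sqrt{2d}\big)\Big(\sqrt V+\tfrac23r\big(2+\sqrt{2d}\big)\Big),\qquad d\ge0 .
\]
The derivative $F_r'$ of $F_r$ in $x$ exists, and for all $x\in\mathbb R$ and $q\ge0$,
\begin{align}
x&\le\Xi_{r,V}\big(\ln(1+F_r'(V,x)/\beta)\big),\label{eq:inverse}\\
F_r(V,x)&\ge-\beta\sqrt V+qx-q\,\Xi_{r,V}\big(\ln(1+q/\beta)\big).\label{eq:dual}
\end{align}
\end{enumerate}
\end{lemma}

\subsection{Tether Analysis}

In each round Tether makes a forecast $c_t\in[0,1]$ of the normalised losses. It bets that the experts will do better than the forecast, and that the guide will do worse. The forecast is chosen to equalise the two stakes, so that together the bets move weight from the guide to the experts. Keeping the bets separate is what produces the two separate square roots in \eqref{eq:intro}.

The algorithm maintains
\[
C_t=\sum_{j\le t}s_jc_j,\qquad V_t=\sum_{j\le t}r_js_jc_j(1-c_j),\qquad x_{t,k}=C_t-L_{t,k},\qquad y_t=H_t^\g-C_t .
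\]
We call $V_t$ the \emph{clock}.

\begin{definition}[Tether]\label{def:tether}
In round $t$ let $r=r_t$. For $c\in[0,1]$ put $V(c)=V_{t-1}+r^2c(1-c)$ and
\begin{align*}
a_k(c)&=\tfrac1r\Big(F_r\big(V(c),x_{t-1,k}+rc\big)-F_r\big(V(c),x_{t-1,k}+rc-r\big)\Big),\qquad A(c)=\E_{k\sim\pi}\,a_k(c),\\
\hA(c)&=\tfrac1r\Big(\hF_r\big(V(c),y_{t-1}-rc+r\big)-\hF_r\big(V(c),y_{t-1}-rc\big)\Big).
\end{align*}
Let $c_t$ be the smallest $c\in[0,1]$ with $A(c)\ge\hA(c)$, or $c_t=1$ if there is none. Let $p_t=\min\{A(c_t),\hA(c_t)\}$ and play
\[
w_t=(1-p_t)w_t^\g+p_t\bar w_t,
\]
where $\bar w_t$ has density $a_k(c_t)/A(c_t)$ with respect to $\pi$. If $A(c_t)=0$, take $\bar w_t=\pi$.
\end{definition}

By Lemma~\ref{lem:pot} we have $a_k\ge0$ and $0\le\hA\le1$, so $w_t$ is a distribution. The $x_{t-1,k}$ are bounded in $k$, so $A$ and $\hA$ are continuous. Consequently
\begin{equation}\label{eq:balance}
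A(c_t)>\hA(c_t)\ \text{ only if }c_t=0,\qquad A(c_t)<\hA(c_t)\ \text{ only if }c_t=1 .
\end{equation}
We first show that the learner's lead over the guide is at least the total potential
\[
\Phi_t=\E_{k\sim\pi}F_{r_t}(V_t,x_{t,k})+\hF_{r_t}(V_t,y_t),\qquad\Phi_0=0 .
\]

\begin{lemma}\label{lem:wealth}
For all $n$, Tether satisfies $\Phi_n\le H_n^\g-H_n$.
\end{lemma}

\begin{proof}
Fix $t$ and abbreviate $r=r_t$ and $c=c_t$; the slopes $a_k,A,\hA$ are evaluated at $c$. Let $\Phi^-$ be the potential of the state at time $t-1$, evaluated with parameter $r$. Monotonicity in $r$ gives $\Phi^-\le\Phi_{t-1}$, so it suffices to prove $\Phi_t\le\Phi^-+h_t^\g-h_t$.

Suppose first that $s_t=r$, so that $V_t=V(c)$. Let $X=r(c-B)$, where $B$ is Bernoulli with mean $c$. A convex function lies below its chord, and the value of the chord at $\lambda_{t,k}=c$ is an expectation over $X$. Hence
\begin{align*}
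F_r(V_t,x_{t,k})&\le\E F_r(V_t,x_{t-1,k}+X)+a_k(rc-\ell_{t,k}),\\
\hF_r(V_t,y_t)&\le\E\hF_r(V_t,y_{t-1}-X)+\hA(h_t^\g-rc).
\end{align*}
The variable $X$ has mean zero and variance $V_t-V_{t-1}$. Applying Lemma~\ref{lem:pot}(2) and averaging over $\pi$ gives
\[
\Phi_t\le\Phi^-+A\,(rc-\bar w_t\cdot\ell_t)+\hA\,(h_t^\g-rc).
\]
If $A>p_t$, then $c=0$ by \eqref{eq:balance}, and the first bracket is nonpositive. If $\hA>p_t$, then $c=1$ and the second bracket is nonpositive. We may therefore replace both $A$ and $\hA$ by $p_t$, which leaves $p_t(h_t^\g-\bar w_t\cdot\ell_t)=h_t^\g-h_t$.

Now let $s_t=\theta r$ with $\theta\in[0,1]$. The state $(V_t,x_t,y_t)$ is a convex combination, with weights $1-\theta$ and $\theta$, of the previous state and the state that the losses $r\lambda_t$ would have produced. Joint convexity and the first case give
\[
\Phi_t\le\Phi^-+\theta\,(w_t^\g-w_t)\cdot(r\lambda_t)=\Phi^-+h_t^\g-h_t .\qedhere
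\]
\end{proof}

Lower bounds on the potential now turn into regret bounds. For a comparator $Q$ we use the notation
\begin{equation}\label{eq:z}
D=\KL(Q\|\pi),\qquad b=\ln(1+1/\beta),\qquad z=1+\sqrt{2(D+b)},\qquad z_0=1+\sqrt{2b}.
\end{equation}
Since $\beta\le1$, we have $z\ge z_0\ge2$.

\begin{theorem}\label{thm:tether}
For all $n$ and all $Q$ with $D<\infty$, Tether satisfies
\begin{align}
H_n-H_n^\g&\le2\beta\sqrt{V_n},\label{eq:t1}\\
H_n-Q\cdot L_n&\le(z+z_0+2\beta)\sqrt{V_n}+r_n(z^2+z_0^2),\label{eq:t2}\\
\max\{H_n-C_n,\ C_n-Q\cdot L_n\}&\le(z+2\beta)\sqrt{V_n}+r_n\big(z^2+\tfrac z2+1\big).\label{eq:t3}
\end{align}
\end{theorem}

\begin{proof}
Write $r=r_n$, $V=V_n$ and $\Xi=\Xi_{r,V}$. Both terms of $\Phi_n$ are at least $-\beta\sqrt V$, so Lemma~\ref{lem:wealth} gives \eqref{eq:t1}.

Let $f\ge0$ satisfy $\E_\pi f\le1$. The Donsker--Varadhan inequality gives $\E_Q\ln(1+f/\beta)\le D+\ln\E_\pi(1+f/\beta)\le D+b$. By concavity of $\Xi$, and because $\frac23(z+1)\le z$,
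\begin{equation}\label{eq:dv}
\E_Q\,\Xi\big(\ln(1+f/\beta)\big)\le\Xi(D+b)\le z\sqrt V+rz^2 .
\end{equation}
Likewise $\Xi(b)\le z_0\sqrt V+rz_0^2$.

Taking $q=1$ in \eqref{eq:dual} shows that $\hF_r(V,y_n)\ge y_n-\beta\sqrt V-\Xi(b)$. When this is inserted in Lemma~\ref{lem:wealth}, the loss of the guide cancels:
\begin{equation}\label{eq:hc}
H_n-C_n\le\beta\sqrt V+\Xi(b)-\E_{k\sim\pi}F_r(V,x_{n,k}).
\end{equation}
Since $F_r\ge-\beta\sqrt V$, this proves the bound on $H_n-C_n$ in \eqref{eq:t3}. Next use \eqref{eq:dual} with $q=dQ/d\pi$, and \eqref{eq:dv} with $f=q$, to obtain
\[
\E_{k\sim\pi}F_r(V,x_{n,k})\ge-\beta\sqrt V+C_n-Q\cdot L_n-\Xi(D+b).
\]
Together with \eqref{eq:hc} this proves \eqref{eq:t2}.

It remains to bound $C_n-Q\cdot L_n=Q\cdot x_n$. If all forecasts are zero, this is nonpositive. Otherwise let $j\le n$ be the last round with $c_j>0$, and take $a_k=a_k(c_j)$ and $V(c_j)$ from that round. By \eqref{eq:balance}, $\E_\pi a_k\le1$. The slope of a chord is at least the derivative at its left endpoint, so \eqref{eq:inverse} gives
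\[
x_{n,k}\le x_{j-1,k}+r_jc_j\le r_j+\Xi_{r_j,V(c_j)}\big(\ln(1+a_k/\beta)\big).
\]
Average over $Q$ as in \eqref{eq:dv}, and use $r_j\le r$ and $\sqrt{V(c_j)}\le\sqrt V+r/2$.
\end{proof}

\section{FlipTether}\label{sec:ft}

By \eqref{eq:t1}, Tether trails its guide by at most $2\beta\sqrt{V_n}$. This is still too much if the guide's regret stays bounded while the clock runs on. We therefore run Tether only while the guide's regret is large enough to pay for it.

From now on the losses are arbitrary. Let $\ell_t^-=\inf_k\ell_{t,k}$ and $\ell_t^+=\sup_k\ell_{t,k}$, with cumulative sums $L_T^-$ and $L_T^+$. The algorithm takes an initial guess $\sigma_0\ge0$ of the range, which may be zero, and sets $\sigma_t=\max\{\sigma_{t-1},\ell_t^+-\ell_t^-\}$. Following the journal version of \citet{dR14}, we express the first-order bound in terms of
\[
W_T(Q)=\sigma_T\,\frac{(Q\cdot L_T-L_T^-)(L_T^+-Q\cdot L_T)}{L_T^+-L_T^-},
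\]
with $0/0=0$. The function $xy/(x+y)$ is nondecreasing in both of its nonnegative arguments. So for losses in $[0,1]$ and $\sigma_0\le1$,
\begin{equation}\label{eq:W}
W_T(Q)\le\frac{(Q\cdot L_T)(T-Q\cdot L_T)}T\le\frac T4 .
\end{equation}

\subsection{Paying with the Regret of the Guide}

The \emph{peak regret} of the guide is
\[
P_t=\max_{0\le j\le t}\,(H_j^\g-L_j^*).
\]
It is observable, nonnegative and nondecreasing. Every leader $k$ at time $t-1$ has $\ell_{t,k}\ge L_t^*-L_{t-1}^*$, so the regret of FTL never decreases. Hence $P_t=\Rftl_t$ when the guide is FTL.

Tether needs a bound on the range before each round, so we give it clipped losses. Write $\ell_{t,k}=\ell_t^-+(\ell_t^+-\ell_t^-)\lambda_{t,k}$, with $\lambda_t=0$ if the range is zero, and set
\[
r_t=\sigma_{t-1},\qquad s_t=\min\{\ell_t^+-\ell_t^-,\ \sigma_{t-1}\},\qquad\tilde\ell_{t,k}=s_t\lambda_{t,k}.
\]
Then $0\le\ell_{t,k}-\ell_t^--\tilde\ell_{t,k}\le\sigma_t-\sigma_{t-1}$. Any two distributions $w,w'$ therefore satisfy
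\begin{equation}\label{eq:clip}
(w-w')\cdot\ell_t\le(w-w')\cdot\tilde\ell_t+\sigma_t-\sigma_{t-1}.
\end{equation}

\subsection{FlipTether Analysis}

\begin{definition}[FlipTether]\label{def:ft}
Let $\eps\in(0,1]$ and $\beta=\eps/32$. In the ``follow'' regime the algorithm copies the guide. In each epoch of the ``hedge'' regime it runs a fresh copy of Tether on the clipped losses. The guide itself is never restarted and sees the original losses. Let $V$ be the current clock of the most recent copy of Tether, or zero if there has been none.
\begin{itemize}
\item Round $1$ is a follow round.
\item After a follow round $t$, switch to the hedge regime if $8P_t>2\sqrt V+\sigma_t$.
\item After a hedge round $t$, switch to the follow regime if $8P_t\le\sqrt V+\sigma_t/2$.
\end{itemize}
\end{definition}

A hedge epoch starts only when $P_t>0$. This implies $\sigma_t>0$, so Tether receives positive range bounds.

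\begin{lemma}\label{lem:guide}
For all $T\ge0$, FlipTether satisfies $H_T\le H_T^\g+\eps P_T+\sigma_T-\sigma_0$.
\end{lemma}

\begin{proof}
Consider the hedge epochs within the first $T$ rounds. Let $e_i\le T$ be the last round of the $i$th one, and $V^{(i)}$ its clock after that round. Before any hedge round $t$, the running copy has $\sqrt V+\sigma_{t-1}/2<8P_{t-1}$. The round adds at most $\sigma_{t-1}^2/4$ to its clock. Hence $\sqrt{V^{(i)}}\le8P_{e_i}$.

If epoch $i+1$ starts after round $t$, the two switching rules give
\[
8P_{e_{i+1}}\ge8P_t>2\sqrt{V^{(i)}}+\sigma_{e_i}\ge16P_{e_i}.
\]
So the $P_{e_i}$ at least double, and $\sum_i\sqrt{V^{(i)}}\le16P_T$. By \eqref{eq:t1}, the clipped loss of the learner exceeds that of the guide by at most $32\beta P_T=\eps P_T$. Now sum \eqref{eq:clip} over the rounds.
\end{proof}

The next lemma bounds the clock, which depends on the algorithm, in terms of the data.

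\begin{lemma}\label{lem:clock}
Fix $T$ and $Q$ with $D<\infty$ and $\R_T(Q)\ge0$, and write $\sigma=\sigma_T$ and $W=W_T(Q)$. Let $I$ be a hedge epoch, truncated at time $T$, and let $V$ be its final clock. Then
\[
\sqrt V\le\sqrt{2W}+2\sigma z .
\]
If moreover $\sum_{t\in I}(w_t-Q)\cdot\tilde\ell_t\ge0$, then $\sqrt V\le\sqrt W+2\sigma z$.
\end{lemma}

\begin{proof}
Let $N=Q\cdot L_T-L_T^-$ and $N'=L_T^+-Q\cdot L_T$, so that $W=\sigma NN'/(N+N')$. Let $S$, $C$, $\tilde H$ and $\tilde N$ be the sums over $I$ of $s_t$, $s_tc_t$, $w_t\cdot\tilde\ell_t$ and $Q\cdot\tilde\ell_t$. We may assume $S>0$, since otherwise $V=0$. Clipping and omitting rounds can only decrease sums of nonnegative terms, so
\[
\tilde N\le N,\qquad S-\tilde N\le N',\qquad S-\tilde H\le L_T^+-H_T\le N'.
\]
By \eqref{eq:t3} and $2\beta\le\frac1{16}$,
\[
\tilde H-E\le C\le\tilde N+E,\qquad\text{where }E=\big(z+\tfrac1{16}\big)\sqrt V+\sigma\big(z^2+\tfrac z2+1\big).
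\]
Jensen's inequality gives $V\le\sigma\sum_{t\in I}s_tc_t(1-c_t)\le\sigma C(S-C)/S$. It follows that
\[
V\le\sigma\min\{C,S-C\}\le\sigma\min\{N,N'\}+\sigma E\le2W+\sigma E .
\]
Under the additional assumption $\tilde H\ge\tilde N$ we have $|C-\tilde N|\le E$. The function $x\mapsto x(S-x)/S$ is $1$-Lipschitz on $[0,S]$, so in this case
\[
V\le\sigma\tilde N(S-\tilde N)/S+\sigma E\le W+\sigma E .
\]
It remains to check that $V\le U+\sigma E$ implies $\sqrt V\le\sqrt U+2\sigma z$ for $U\ge0$. If the conclusion failed, we would have
\[
V-U>2\sigma z\sqrt V\ge\sigma\big(z+\tfrac1{16}\big)\sqrt V+\sigma^2\big(2z^2-\tfrac z8\big)\ge\sigma E,
\]
where the last step uses $z\ge2$.
\end{proof}

These lemmas combine into the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
Take any set of experts, any prior $\pi$, any guide, any $\sigma_0\ge0$ and any $\eps\in(0,1]$, and let $b=\ln(1+32/\eps)$. For every loss sequence, every $T$, and every $Q$ with $D=\KL(Q\|\pi)<\infty$, FlipTether satisfies both
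\begin{align*}
H_T&\le H_T^\g+\eps P_T+\sigma_T-\sigma_0,\\
\R_T(Q)&\le\Big(\sqrt{2(D+b)}+\sqrt{2b}+3\Big)\Big(\sqrt{W_T(Q)}+3\sigma_T\big(1+\sqrt{2(D+b)}\big)\Big).
\end{align*}
If the guide is FTL, the first bound reads $\R_T\le(1+\eps)\Rftl_T+\sigma_T-\sigma_0$.
\end{theorem}

The freedom to choose the guide matters for infinite sets of experts, where a leader need not exist. One may then follow an approximate or penalised leader. Any nondecreasing regret bound of the guide is inherited, up to the factor $1+\eps$ and the term $\sigma_T-\sigma_0$.

\begin{proof}
The first bound is Lemma~\ref{lem:guide}. In the notation \eqref{eq:z}, with $\sigma=\sigma_T$ and $W=W_T(Q)$, the second says $\R_T(Q)\le(z+z_0+1)(\sqrt W+3\sigma z)$. We may assume $\R_T(Q)\ge0$.

Let $\tau\le T$ be the last follow round. Let $V'$ be the final clock of the last hedge epoch before $\tau$, or zero if there is none. Whichever regime round $\tau-1$ belonged to, Definition~\ref{def:ft} implies $8P_{\tau-1}\le2\sqrt{V'}+\sigma$. This also holds for $\tau=1$. Apply Lemma~\ref{lem:guide} at time $\tau-1$, charge $\sigma$ for round $\tau$, and bound $V'$ by Lemma~\ref{lem:clock}:
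\begin{equation}\label{eq:before}
\R_\tau(Q)\le2P_{\tau-1}+\sigma_{\tau-1}+\sigma\le\sqrt{W/2}+\sigma z+\tfrac54\sigma+\sigma_\tau .
\end{equation}

The rounds $\tau+1,\dots,T$ form a single hedge epoch, possibly empty. Either its clipped regret against $Q$ is at most zero, or the second part of Lemma~\ref{lem:clock} applies to its clock. In both cases \eqref{eq:t2} and \eqref{eq:clip} give
\begin{equation}\label{eq:after}
\R_T(Q)-\R_\tau(Q)\le\big(z+z_0+\tfrac1{16}\big)\big(\sqrt W+2\sigma z\big)+\sigma z(z+z_0)+\sigma-\sigma_\tau .
\end{equation}
The sum of \eqref{eq:before} and \eqref{eq:after} is
\[
\R_T(Q)\le\Big(z+z_0+\tfrac1{16}+\tfrac1{\sqrt2}\Big)\sqrt W+\sigma\Big(3z(z+z_0)+\tfrac98z+\tfrac94\Big).
\]
The claim follows from $\frac1{16}+\frac1{\sqrt2}<1$ and $\frac98z+\frac94\le3z$.
\end{proof}

We now specialise to the setting of \eqref{eq:ff}.

\begin{corollary}\label{cor:finite}
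Take $K\ge2$ experts with losses in $[0,1]$, the uniform prior, $\sigma_0=1$, and FTL as the guide. Then FlipTether satisfies
\[
\R_T\le(1+\eps)\Rftl_T,\qquad\R_T\le\Gamma\sqrt{\frac{L_T^*(T-L_T^*)}T}+\Gamma',
\]
where $\Gamma=\sqrt{2(\ln K+b)}+\sqrt{2b}+3$ and $\Gamma'=3\Gamma\big(1+\sqrt{2(\ln K+b)}\big)=O(\ln(K/\eps))$. For every choice of $\varphi$ and $\alpha$ that gives the factor $1+\eps$ in \eqref{eq:ff}, we have $\Gamma<c_1\sqrt{\ln K}$ and $\Gamma'<c_1(c_1+\frac23)\ln K$.
\end{corollary}

\begin{proof}
The bounds follow from Theorem~\ref{thm:main} and \eqref{eq:W}, with $Q$ concentrated on a best expert. For the comparison, put $s=\varphi-1$. The factor $1+\eps$ requires $\alpha=\eps/(3+1/s)$. By the Cauchy--Schwarz inequality,
\[
c_1=\Big(3+\frac1s\Big)\Big(1+\frac1\eps+\frac s\eps\Big)\ge\Big(\sqrt{3+3/\eps}+\sqrt{1/\eps}\Big)^2\ge\max\Big\{\frac{11.89}{\sqrt\eps},\frac7\eps\Big\}.
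\]
Hence $c_1(c_1+\frac23)\ge149/\sqrt\eps$. On the other side, $b\le\eps^{-1/2}\ln33$, and both $\Gamma/\sqrt{\ln K}$ and $\Gamma'/\ln K$ are largest at $K=2$. Evaluating there gives $\Gamma\le10.3\,\eps^{-1/4}\sqrt{\ln K}$ and $\Gamma'\le144\,\eps^{-1/2}\ln K$.
\end{proof}

\section{Invariance under a Change of Units}\label{sec:inv}

FlipFlop issues the same weights when the losses are rescaled or translated. FlipTether keeps this property.

\begin{theorem}\label{thm:inv}
Let $\sigma_0=0$, and replace $\ell_{t,k}$ by $\kappa\ell_{t,k}+d_t$ for some $\kappa>0$ and real $d_1,d_2,\dots$ If the weights of the guide do not change, then neither do those of FlipTether.
\end{theorem}

\begin{proof}
The $\lambda_t$ do not change, while $\sigma_t$, $r_t$, $s_t$ and $P_t$ are multiplied by $\kappa$. A substitution in the integral gives $F_{\kappa r}(\kappa^2V,\kappa x)=\kappa F_r(V,x)$, and the same identity follows for $\hF$. Suppose that before round $t$ the regimes agree and $\sqrt V$, $x$ and $y$ have been multiplied by $\kappa$. Then the slopes in Definition~\ref{def:tether} are unchanged, and hence so are $c_t$ and $w_t$. The updated state is again scaled by $\kappa$, as are both sides of each switching test. The claim follows by induction.
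\end{proof}

\section{Optimality}\label{sec:opt}

In this section there are $K\ge2$ experts with losses in $[0,1]$. We use some standard facts about Hedge, which can be found in Section~2 of \citet{dR14}. Hedge with learning rate $\eta$ plays weights proportional to $e^{-\eta L_{t-1,k}}$. With $\pi$ uniform, its cumulative mix loss is
\[
M_t^{(\eta)}=-\frac1\eta\ln\E_{k\sim\pi}\,e^{-\eta L_{t,k}}=\min_w\Big\{w\cdot L_t+\frac{\KL(w\|\pi)}\eta\Big\}\in\Big[L_t^*,\ L_t^*+\frac{\ln K}\eta\Big].
\]
Its loss in round $t$ is at most $M_t^{(\eta)}-M_{t-1}^{(\eta)}+\eta/8$. For $\eta=\sqrt{8\ln(K)/T}$ its regret is therefore at most $\sqrt{T\ln(K)/2}$.

\subsection{The Price of the Factor $1+\eps$}

Let $\gamma(K,\eps)$ be the infimum of all $\gamma$ for which some strategy guarantees, uniformly over loss sequences,
\begin{equation}\label{eq:achievable}
\R_T\le(1+\eps)\Rftl_T+o(\sqrt T)\qquad\text{and}\qquad\R_T\le\gamma\sqrt T+o(\sqrt T).
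\end{equation}
The strategy may know $T$. Corollary~\ref{cor:finite} gives $\gamma(K,\eps)\le\Gamma/2$. When $K$ is small, a second application of the main theorem does better.

\begin{lemma}\label{lem:smallK}
For $\eps\in(0,1]$ and $b=\ln(1+32/\eps)$, we have $\gamma(K,\eps)\le(1-\frac1K)\sqrt{2b}+\sqrt{\ln K}+\frac32$.
\end{lemma}

\begin{proof}
AdaHedge \citep{dR14} is Hedge with $\eta_t=\ln(K)/\Delta_{t-1}$, where
\[
\Delta_t=H_t^{\mathrm{ah}}-\sum_{j\le t}\big(M_j^{(\eta_j)}-M_{j-1}^{(\eta_j)}\big)
\]
is nondecreasing. Its regret satisfies $\Rah_T\le\sqrt{T\ln K}+\frac{16}3\ln K+2$.

This regret is also nonnegative; compare the best-case bounds of \citet{GMM21}. Indeed, the variational formula for the mix loss gives $M_{j-1}^{(\eta_j)}-M_{j-1}^{(\eta_{j-1})}\le\Delta_{j-1}-\Delta_{j-2}$ for $j\ge2$. Summing yields $H_t^{\mathrm{ah}}\ge\Delta_t+M_t^{(\eta_t)}-\Delta_{t-1}\ge L_t^*$.

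Run FlipTether on two experts, namely FTL and AdaHedge. Let the guide be FTL and put all prior mass on AdaHedge. Both strategies give weight at least $1/K$ to each leader, so their losses differ by at most $1-1/K$ in every round. Choose $\sigma_0=1-1/K$. Then $\sigma_T=\sigma_0$ and $W_T(Q)\le\sigma_0^2T/4$. The peak regret of the guide in this two-expert game is $\max_{t\le T}(\Rftl_t-\Rah_t)^+\le\Rftl_T$. In the original game, Theorem~\ref{thm:main} with $D=0$ therefore gives $\R_T\le(1+\eps)\Rftl_T$ and
\[
\R_T\le\Rah_T+\sigma_0\big(\sqrt{2b}+\tfrac32\big)\sqrt T+O(b).\qedhere
\]
\end{proof}

For the lower bound we use random losses in which the leader moves against the other experts. Fix $\rho\in[0,1]$ and let $T=n+1$. In a preliminary round, expert $k$ receives loss $k/K$. All later losses are $0$ or $1$, so from then on the leader is unique. For the remaining rounds $t=1,\dots,n$, take independent signs $\xi_t$ with mean zero and $\zeta_{t,k}$ with mean $\rho$, and set
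\[
\ell_{t,k}=\frac{1-g_{t,k}}2,\qquad g_{t,k}=\begin{cases}-\xi_t&\text{if $k$ is the leader before round $t$,}\\ \xi_t\zeta_{t,k}&\text{otherwise.}\end{cases}
\]
Call this distribution $\PP_\rho$. Each of these losses has conditional mean $1/2$. So all strategies have the same expected loss after the preliminary round, and comparing with Hedge gives
\begin{equation}\label{eq:cover}
\E\R_T\ge\E\Rftl_T-1\ \text{ for every strategy},\qquad\E\Rftl_T\le\sqrt{T\ln(K)/2}+1 .
\end{equation}
Thus whatever a strategy saves when FTL does very badly, it must pay back on other sequences. The next lemma, proved in Appendix~\ref{app:tail}, says how often FTL does very badly.

\begin{lemma}\label{lem:tail}
Fix $\nu\ge0$ and a positive integer $m$. Suppose that either $m\le K/2$ and $\mu$ is the upper $m/K$ quantile of the standard normal distribution, or $\rho=1$, $m=K$ and $\mu=0$. Let
\[
B=(1+\rho)\Big(1-\frac1m\Big)\nu+\sqrt{1-\rho^2}\,\mu-11 .
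\]
Then $\liminf_{n\to\infty}\PP_\rho\big(\Rftl_T\ge\frac12B\sqrt n-1\big)\ge\frac1{10}e^{-\nu^2/2}$.
\end{lemma}

\begin{theorem}\label{thm:price}
Uniformly over $K\ge2$ and $\eps\in(0,1]$,
\[
\gamma(K,\eps)=\Big(1-\frac1K\Big)\frac{\sqrt{\ln(K/\eps)}+\sqrt{\ln(1/\eps)}}{\sqrt2}\ \pm\ O\Big(\sqrt{\ln\ln(8K/\eps)}\Big).
\]
The upper bound is attained by a strategy that does not know $T$ and satisfies $\R_T\le(1+\eps)\Rftl_T$ exactly.
\end{theorem}

\begin{proof}
Let $\Lambda=\ln(8K/\eps)$ and $\delta=\sqrt{\ln\Lambda}\ge1$. If $K\ge2\Lambda$, dropping the factor $1-1/K$ changes the main term by $O(1)$. If $K<2\Lambda$, then $\sqrt{\ln K}=O(\delta)$, and the main term is $(1-1/K)\sqrt{2\ln(1/\eps)}+O(\delta)$. The upper bound follows from Corollary~\ref{cor:finite} in the first case and from Lemma~\ref{lem:smallK} in the second.

For the lower bound, suppose that a strategy satisfies \eqref{eq:achievable}. Assume first that $10\eps\sqrt{\ln K}>1$, so that $\sqrt{\ln(1/\eps)}=O(\delta)$. Under $\PP_0$ the losses are independent fair bits. By \eqref{eq:cover} and the central limit theorem, $2\gamma$ is at least the expected maximum of $K$ independent standard normals. That expectation is $\sqrt{2\ln K}-O(1)$, which proves the claim in this case.

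Now assume $10\eps\sqrt{\ln K}\le1$. Let $\mathcal E$ be the event $\Rftl_T\ge(\gamma+1)\sqrt T$. Since $\Rftl_T\ge0$, the two guarantees imply
\[
\R_T-\Rftl_T\le\eps\Rftl_T-\sqrt T\,\mathbf 1_{\mathcal E}+o(\sqrt T).
\]
Taking expectations and using \eqref{eq:cover} gives $\limsup_T\PP_\rho(\mathcal E)\le\eps\sqrt{\ln(K)/2}$. Choose $\nu\ge0$ such that $\frac1{10}e^{-\nu^2/2}=\eps\sqrt{\ln K}$. The probability in Lemma~\ref{lem:tail} then exceeds this limit, so
\[
\gamma\ge B/2-1 .
\]
This choice satisfies $\sqrt{2\ln(1/\eps)}-O(\delta)\le\nu\le\sqrt{2\Lambda}$.

If $K<2\Lambda$, take $\rho=1$ and $m=K$. This gives $\gamma\ge(1-1/K)\sqrt{2\ln(1/\eps)}-O(\delta)$, as required.

If $K\ge2\Lambda$, take $m=\lfloor\Lambda\rfloor$. Then $\nu/m=O(1)$. Also $\mu\ge0$ and $m/K\ge e^{-(\mu+1)^2/2}/\sqrt{2\pi}$, so $\mu\ge\sqrt{2\ln K}-O(\delta)$. With $\rho^2=\ln(1/\eps)/\ln(K/\eps)$ we obtain
\begin{align*}
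B&\ge(1+\rho)\sqrt{2\ln(1/\eps)}+\sqrt{1-\rho^2}\sqrt{2\ln K}-O(\delta)\\
&=\sqrt{2\ln(1/\eps)}+\sqrt{2\ln(K/\eps)}-O(\delta).\qedhere
\end{align*}
\end{proof}

\subsection{One Factor for Both Bounds}

\citet{BBY24} study the best common factor for the two bounds when the horizon is known. Let $\kappa(K,T)$ be the smallest $\kappa\ge1$ for which a strategy that knows $T$ can guarantee
\[
\R_T\le\kappa\min\big\{\Rftl_T,\ \sqrt{T\ln(K)/2}\big\}.
\]
SMART has the factor $e/(e-1)$ for every $K$. Tether shows that the best factor tends to one, and gives the exact order of convergence.

\begin{theorem}\label{thm:ratio}
As $K\to\infty$, we have $\sup_T\kappa(K,T)=1+\Theta\big(1/\sqrt{\ln K}\big)$.
\end{theorem}

\begin{proof}
For the upper bound, let $\eta=\sqrt{8\ln(K)/T}$ and $\Psi_t=H_t-M_t^{(\eta)}-\eta t/8$. Then
\begin{equation}\label{eq:psi}
\Psi_t+\eta t/8\le\R_t\le\Psi_t+\sqrt{T\ln(K)/2}\qquad(t\le T).
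\end{equation}
In each round, $\Psi$ grows by at most the learner's loss minus that of Hedge.

Divide the rounds into blocks $\{2^j,\dots,2^{j+1}-1\}$, truncated at $T$. In block $j$, follow the leader until some round of the block ends with $\Psi_t>0$, and call that round a trigger. For the rest of the block, run a fresh copy of Tether on the two experts FTL and Hedge. Its guide is FTL, its prior is concentrated on Hedge, and it uses $r_t=s_t=1$ and $\beta=\sqrt{2^j/T}$. Its clock stays below $2^j/4$.

By \eqref{eq:t2}, block $j$ increases $\max\{\Psi,0\}$ by at most $1+(z_0+1)2^{j/2}+2z_0^2$, where $z_0^2=O(1+\ln(T/2^j))$. These amounts sum to $O(\sqrt T)$. So \eqref{eq:psi} gives $\R_T\le\sqrt{T\ln(K)/2}+O(\sqrt T)$.

If there is no trigger, then $\R_T=\Rftl_T$. Otherwise let $t$ be the last trigger. By \eqref{eq:t1}, block $j$ adds at most $2^j/\sqrt T$ to the learner's excess loss over FTL. The total excess therefore never exceeds $2t/\sqrt T$. By \eqref{eq:psi},
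\[
\Rftl_T\ge\Rftl_t\ge\R_t-\frac{2t}{\sqrt T}\ge\Big(\sqrt{\ln(K)/8}-2\Big)\frac t{\sqrt T}.
\]
For large $K$ the excess is thus $O(\Rftl_T/\sqrt{\ln K})$. This proves the upper bound.

For the lower bound, use $\PP_0$ and write $G=\sqrt{T\ln(K)/2}$. As $n\to\infty$, the event $\sum_t\xi_t\ge2\sqrt n$ has limiting probability above $0.0227$. For large $K$, the event $\max_k\sum_tg_{t,k}\ge(\sqrt{2\ln K}-1)\sqrt n$ has limiting probability above $0.998$. On their intersection, $\Rftl_T\ge G+\sqrt T/2-o(\sqrt T)$. A strategy with factor $\kappa$ satisfies
\[
\R_T\le\Rftl_T-(\Rftl_T-G)^++(\kappa-1)G .
\]
Taking expectations and using \eqref{eq:cover} gives $(\kappa-1)G\ge\sqrt T/100-o(\sqrt T)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Theorem~\ref{thm:main} extends the FlipFlop guarantee to arbitrary sets of experts and arbitrary priors. It keeps the first-order form of the bound and the independence of horizon and scale. For finitely many experts it improves \eqref{eq:ff} term by term at every FTL factor up to $2$ (Corollary~\ref{cor:finite}). Theorem~\ref{thm:price} shows that its leading coefficient is optimal as $K\to\infty$, however $\eps$ varies with $K$.

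The optimality statements are asymptotic, and we have not optimised the constants $3$ and $32$. With $\eps=1$, the coefficient $\Gamma$ is below the value $5.64\sqrt{\ln K}$ of FlipFlop's balanced tuning for all $K\ge16$. For very few experts that tuning has the smaller worst-case coefficient, although its FTL factor is $5.64$ rather than $2$. Our lower bounds use the uniform prior and loss rates near $1/2$. We do not know the exact price of the factor $1+\eps$ at other loss rates, where the leader cannot be as strongly anticorrelated with the other experts.

\appendix

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Write $\eta=\eta(u)=u/(1+ru/6)$. Then $\eta<6/r$ and $u=\eta/(1-r\eta/6)$.

\paragraph{Part 1.}
For $(V,x)$ in a bounded set, the integrand defining $F_r$ and its derivative in $x$ are $O(\min\{1,u^{-2}\})$. So $F_r$ is finite and continuous, and
\begin{equation}\label{eq:deriv}
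F_r'(V,x)=\beta\sqrt{\frac2\pi}\int_0^\infty\eta\sinh(\eta x^+)\,e^{-u^2V/2}\,\frac{du}{u^2}.
\end{equation}
The function $\ln\cosh(\eta x^+)-u^2V/2$ is convex in $(V,x)$, nondecreasing in $x$ and nonincreasing in $r$. Its exponential has the same properties, and hence so does $F_r$. Integration by parts gives $\int_0^\infty(1-e^{-u^2V/2})u^{-2}\,du=\sqrt{\pi V/2}$, which yields the value for $x\le0$.

In the definition of $\hF_r$ we may restrict $v$ to $[0,x^+]$. This gives continuity and the value for $x\le0$. Partial minimisation preserves joint convexity and both monotonicity properties. Finally, replacing $v$ by $v+d$ shows that $\hF_r(V,x+d)\le\hF_r(V,x)+d$ for $d\ge0$.

\paragraph{Part 2.}
For $0\le y<6$ we have
\[
e^y-1-y\le\frac{y^2}{2(1-y/6)^2}.
\]
This follows by comparing power series, since $2/(j+2)!\le(j+1)6^{-j}$ for all $j\ge0$. That inequality is an equality for $j\le2$ and reads $\frac1{60}\le\frac1{54}$ for $j=3$. Each further step divides the left side by at least $6$ and the right side by less than $6$.

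Bernstein's bound on the moment generating function now gives
\[
\E e^{\pm\eta X}\le\exp\Big(\frac v{r^2}\big(e^{r\eta}-1-r\eta\big)\Big)\le e^{u^2v/2}.
\]
For $x\ge0$ it follows that $\E\cosh(\eta(x+X)^+)\le\E\cosh(\eta(x+X))\le\cosh(\eta x)e^{u^2v/2}$. Integrating over $u$ proves the claim for such $x$. For $x<0$, monotonicity gives
\[
\E F_r(V+v,x+X)\le\E F_r(V+v,X)\le F_r(V,0)=F_r(V,x).
\]
For $\hF_r$ and any $d\ge0$ we have $\E\hF_r(V+v,x+X)\le d+\E F_r(V+v,x-d+X)\le d+F_r(V,x-d)$. Take the infimum over $d$.

\paragraph{Part 3.}
The function $\Xi_{r,V}$ is a nonnegative combination of $1$, $\sqrt d$ and $d$, so it is increasing and concave. We claim that
\begin{equation}\label{eq:slope}
F_r'\big(V,\Xi_{r,V}(d)\big)\ge\beta(e^d-1)\qquad(d\ge0).
\end{equation}
The case $d=0$ is trivial. For $d>0$ put
\[
\zeta=1+\sqrt{2d},\qquad\omega=r(\zeta+1)/6,\qquad S=\max\{\sqrt V,\omega\},\qquad\theta=1+\omega/S .
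\]
Then $\theta^2S=S+2\omega+\omega^2/S\le\sqrt V+4\omega$. So the point $x=\Xi_{r,V}(d)=\zeta(\sqrt V+4\omega)$ satisfies $x\ge\theta^2S\zeta$.

Restrict the integral \eqref{eq:deriv} to $u=s/S$ with $s\in[\zeta-1,\zeta+1]$. There $\eta\ge u/\theta$ and $u^2V\le s^2$. By convexity of $\sinh$ on $[0,\infty)$, and because $2s\zeta\ge d$,
\[
\eta\sinh(\eta x)\ge\frac u\theta\sinh(\theta s\zeta)\ge u\sinh(s\zeta)\ge\frac u2\,e^{s\zeta}(1-e^{-d}).
\]
Therefore
\[
\frac{F_r'(V,x)}\beta\ge(1-e^{-d})\,e^{\zeta^2/2}\int_{\zeta-1}^{\zeta+1}\frac{e^{-(s-\zeta)^2/2}}{\sqrt{2\pi}}\,\frac{ds}s\ge(1-e^{-d})\,e^{\zeta^2/2}\,\frac{0.68}\zeta ,
\]
where the last step is Jensen's inequality for $1/s$. Since $e^{\zeta^2/2}=e^{d+1/2}e^{\zeta-1}\ge e^{d+1/2}\zeta$ and $0.68\sqrt e>1$, this proves \eqref{eq:slope}.

By \eqref{eq:deriv}, $F_r'$ is strictly increasing for $x>0$. If \eqref{eq:inverse} failed at $x$, then \eqref{eq:slope} with $d=\ln(1+F_r'(V,x)/\beta)$ would give $F_r'(V,x)>F_r'(V,x)$. So \eqref{eq:inverse} holds.

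For \eqref{eq:dual}, let $x_q=\Xi_{r,V}(\ln(1+q/\beta))$. If $x\le x_q$, the claim follows from $F_r\ge-\beta\sqrt V$. If $x>x_q$, convexity and \eqref{eq:slope} give $F_r(V,x)\ge F_r(V,x_q)+q(x-x_q)\ge-\beta\sqrt V+q(x-x_q)$.\qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $\PP'$ be the same model, except that each $\xi_t$ has mean $\theta=\nu/\sqrt n$. Define
\[
Y=\frac1{\sqrt n}\sum_t\xi_t-\nu,\qquad Z_k=\frac1{\sqrt n}\sum_t\xi_t(\zeta_{t,k}-\rho).
\]
Under $\PP'$ these $K+1$ variables are centred and uncorrelated, and they are normalised sums of bounded independent vectors. By the central limit theorem they converge jointly to independent normals, with variance $1$ for $Y$ and $1-\rho^2$ for each $Z_k$.

Let $n_k$ be the number of rounds that expert $k$ enters as the leader, and let
\[
N_k=\sum_{t:\ k\text{ leads}}\big(\xi_t(1+\zeta_{t,k})-\theta(1+\rho)\big).
\]
Under $\PP'$, each $N_k$ is a sum of martingale differences, and $\sum_k\E'N_k^2\le4n$. Hence $\max_k|N_k|\le8\sqrt n$ with probability at least $15/16$.

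Let $\mathcal A$ be the event that this bound holds, that $-1<Y<0$, and that at least $m$ of the $Z_k$ exceed $\sqrt{1-\rho^2}\,\mu-1$. In the limit, the last condition has probability at least $1/2$. This is clear for $\rho=1$. Otherwise it holds because a binomial distribution with integer mean $m$ has median $m$ \citep{JS68}. The conditions on $(Y,Z)$ define an open set, so
\[
\liminf_n\PP'(\mathcal A)\ge0.34\cdot\tfrac12-\tfrac1{16}>\tfrac1{10}.
\]
On $\mathcal A$ the likelihood ratio is
\[
\frac{d\PP'}{d\PP_\rho}=\prod_t(1+\theta\xi_t)=\exp\big(\nu^2/2+\nu Y+o(1)\big)\le e^{\nu^2/2+o(1)}.
\]
Therefore $\liminf_n\PP_\rho(\mathcal A)\ge\frac1{10}e^{-\nu^2/2}$.

It remains to bound the FTL regret on $\mathcal A$. By the definition of the losses,
\[
\sum_tg_{t,k}=\rho\sum_t\xi_t+\sqrt n\,Z_k-\theta(1+\rho)n_k-N_k .
\]
FTL has loss $(1+\xi_t)/2$ in round $t$, and the preliminary round changes its regret against any expert by at most one. Among $m$ experts whose $Z_k$ exceeds the threshold, some $k$ has $n_k\le n/m$. Comparing FTL with that expert gives
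\[
\frac{2(\Rftl_T+1)}{\sqrt n}\ge\frac1{\sqrt n}\sum_t(\xi_t+g_{t,k})\ge(1+\rho)(\nu+Y)+Z_k-\frac{(1+\rho)\nu}m-8\ge B .
\]
This proves the lemma.\qed

\end{document}
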